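# A Short Proof of the Steady-State Performance Theorem for the $l_0$ Norm Constraint Least Mean Square Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The $l_0$ norm constraint Least Mean Square ($l_0$-LMS) algorithm identifies a sparse system by adding a nonlinear zero-point attraction to the LMS update. Under a set of modelling assumptions, Su, Jin, Gu and Wang obtained its admissible step sizes and a closed form for its steady-state mean square deviation (MSD). This paper gives a simpler proof of their theorem, with the same constants and one assumption fewer. A single formula for the attraction replaces their three-case analysis. When each tap is described by its mean and standard deviation, the triangle inequality shows that one iteration is a contraction. The closed form then follows by completing a square. The argument also proves that the steady state exists and is unique, and it bounds the error caused by the assumptions on the attraction and the tap-weights.

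**Keywords:** adaptive filter, sparse system identification, $l_0$-LMS, mean square deviation, contraction.

## 1 Introduction

The Least Mean Square (LMS) algorithm is a standard tool for identifying an unknown linear system. In applications such as echo cancellation, most coefficients of that system vanish, and LMS makes no use of this fact. Zero-attracting algorithms do, by pulling the tap-weights toward the origin. The pull has constant magnitude in ZA-LMS [3], whereas in $l_0$-LMS [2] it fades as a tap-weight grows.

The attraction reduces the fluctuation of the zero taps but biases the small non-zero ones. The main theorem of Su, Jin, Gu and Wang [1, Theorem 1] quantifies this balance for white Gaussian input. It gives the step-size condition and the steady-state MSD, and both the parameter selection rule and the approximate transient analysis in [1] are built on it. This theorem is the subject of the present paper.

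### 1.1 Main contribution

The first contribution is a short, self-contained proof of the theorem. It rests on three observations.

1. The attraction is a multiple of the sign function plus a Lipschitz function. One formula therefore covers all taps, and it does not matter which of them lie in the attraction range.
2. The next standard deviation of a tap is the Euclidean length of an affine function of the present means and standard deviations. One inequality then gives the step-size condition, convergence, and uniqueness of the steady state.
3. Summing the steady-state equations over *all* taps makes the MSD affine in the one remaining unknown. The constants of the theorem can then be read off directly.

The second contribution concerns the status of the result. As in [1], the theorem is exact for a moment model of the algorithm and approximate for the algorithm itself. We define the model explicitly and use the same contraction to bound the difference.

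### 1.2 Relation to other works

The mean square analysis of LMS with Gaussian data goes back to Horowitz and Senne [4] and Feuer and Weinstein [5]. Shi and Shi [6] treated ZA-LMS. The proof in [1] follows this tradition and starts from the second moment matrix. It computes the bias and two nonlinear moments for each of three classes of taps, and then solves the resulting equations. It takes the existence of the limits for granted and omits the final reduction to the closed form.

Jiang and Gu [7] carried this approach over to block-sparse LMS. Das, Mukhopadhyay and Chakraborty [8] adapted it to $l_0$-RLS, again with three classes. In their setting the taps decouple, and they also express the power of the zero taps as an affine function of its square root. Al-Shabili, Weruaga and Jimaa [9] model $l_0$-LMS with two groups of taps, significant and zero. Chen, Richard, Song and Brie [10] give a finer transient model of ZA-LMS using bivariate Gaussian integrals. We know of no earlier proof of the theorem of [1] that is shorter than the original.

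The theorem and its model are due to [1], and equations (15) and (17) below also appear there in other notation. Three further ideas are borrowed.

- The attraction is the negative derivative of the minimax concave penalty [11]. Splitting such a penalty into an $l_1$ part and a smooth part is standard in statistics [12].
- Identity (12) is Bussgang's decomposition [13] applied to the sign function.
- Contraction in the Wasserstein distance is a known route to the steady state of smooth stochastic gradient methods [14]. The distance used here is the Wasserstein distance between Gaussian vectors with independent entries.

What appears to be new is that the moment recursion of $l_0$-LMS contracts with the same factor as that of LMS, despite the discontinuous attraction. The proofs below invoke no result from these references.

Section 2 recalls the algorithm and Section 3 defines the model. Section 4 states the results, Section 5 checks an example, and Section 6 concludes. Constants and proofs are in the appendices.

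## 2 Background

### 2.1 $l_0$-LMS algorithm

Let $\mathbf s=[s_0,\dots,s_{L-1}]^{\rm T}$ be the unknown system, with $Q$ non-zero entries. Let $\mathbf x_n=[x_n,\dots,x_{n-L+1}]^{\rm T}$ be the input vector and $v_n$ the zero-mean noise. The input and noise powers are $P_x>0$ and $P_v>0$. Starting from $\mathbf w_0=\mathbf 0$, the algorithm computes

$$
e_n=\mathbf x_n^{\rm T}(\mathbf s-\mathbf w_n)+v_n,\qquad
\mathbf w_{n+1}=\mathbf w_n+\mu e_n\mathbf x_n+\kappa g(\mathbf w_n).
\tag{1}
$$

Here $\mu>0$ and $\kappa\ge0$. The function $g$ has a parameter $\alpha>0$ and acts entrywise, with $\operatorname{sgn}(0)=0$:

$$
g(t)=\begin{cases}2\alpha^2t-2\alpha\operatorname{sgn}(t), & |t|\le1/\alpha,\\ 0, & |t|>1/\alpha.\end{cases}
\tag{2}
$$

### 2.2 Mean square deviation

The misalignment is $\mathbf h_n=\mathbf w_n-\mathbf s$. Let $b_{k,n}$ and $\sigma_{k,n}$ be the mean and standard deviation of its $k$th entry, and collect these $2L$ numbers in a vector $\mathbf z_n$. The MSD is

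$$
D_n=\mathrm E\|\mathbf h_n\|^2=\sum_k\left(b_{k,n}^2+\sigma_{k,n}^2\right)=\|\mathbf z_n\|^2 .
$$

All norms are Euclidean. Tap $k$ is called a *zero tap* if $s_k=0$. The time index is dropped when it is not needed.

## 3 Preliminaries

### 3.1 Decomposition of the zero-point attraction

By (2), the function $g(t)+2\alpha\operatorname{sgn}(t)$ is $2\alpha^2t$ clipped to $[-2\alpha,2\alpha]$. It is therefore Lipschitz with constant $2\alpha^2$ on the whole line. Hence every tap satisfies

$$
\kappa g(w_k)=\kappa g(s_k)-2\alpha\kappa\left(\operatorname{sgn}w_k-\operatorname{sgn}s_k\right)+\varepsilon_k,
\qquad |\varepsilon_k|\le2\alpha^2\kappa|h_k|.
\tag{3}
$$

### 3.2 Basic assumptions

The following assumptions are taken from [1], with the same numbering.

- **(i)** The input samples are i.i.d., Gaussian and centred.
- **(ii)** At each instant, $\mathbf w_n$, $\mathbf x_n$ and $v_n$ are independent.
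- **(iii)** The quantity $2\alpha^2\kappa$ is negligible beside $\mu P_x$.
- **(iv)** The tap-weights are Gaussian. We need this only for each zero tap individually.
- **(v)** If $s_k\ne0$, then $w_k$ has the sign of $s_k$.

Assumption (vi) of [1] states that $w_k$ lies in the attraction range $(-1/\alpha,1/\alpha)$ exactly when $s_k$ does. It is not needed here.

In [1], assumptions (iii)–(vi) serve as rules for evaluating expectations. They cannot all hold literally, since a non-degenerate Gaussian variable is not confined to an interval. We therefore spell out the rules. Assumption (iii) deletes $\varepsilon_k$ from (3), because it is negligible beside the mean LMS correction $-\mu P_xh_k$. Assumption (v) deletes the difference of signs unless $s_k=0$. The attraction thus becomes

$$
f_k=\kappa g(s_k)-\rho_k\operatorname{sgn}h_k,\qquad
\rho_k=\begin{cases}2\alpha\kappa,&s_k=0,\\0,&s_k\ne0.\end{cases}
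\tag{4}
$$

**The model** is the recursion for $\mathbf z_n$ obtained from (1) under (i) and (ii), with $f_k$ in place of $\kappa g(w_k)$. At each step, every zero tap is taken to be Gaussian with its current mean and variance. A *steady state* is a vector $\mathbf z$ that this recursion leaves unchanged.

No approximation has been added to those of [1]. Under (v) and (vi), $\varepsilon_k$ equals $2\alpha^2\kappa h_k$ inside the attraction range and zero outside it, and its contributions are the terms that [1] discards by (iii). In particular, equation (15) below specializes exactly to the three steady-state equations in [1, Appendix B].

## 4 Performance analysis

### 4.1 Mean square steady-state performance

**Theorem 1** (Su, Jin, Gu and Wang [1]). *In the model, $D_n$ converges to a finite limit for every unknown system if and only if*

$$
0<\mu<\mu_{\max}=\frac{2}{(L+2)P_x}.
\tag{5}
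$$

*Under (5) the model has exactly one steady state, $\mathbf z_n$ converges to it, and its MSD is*

$$
D_\infty=\frac{\mu P_vL}{\Delta_L}+\beta_1\kappa^2-\beta_2\kappa\sqrt{\kappa^2+\beta_3},
\tag{6}
$$

*with the constants listed in Appendix A.*

Appendix B contains the proof.

*Remark 1*: Table 1 compares the two arguments. The steady-state bias $\kappa g(s_k)/(\mu P_x)$, which [1] derives beforehand, appears here as a coordinate of the fixed point. Since the steady state is unique, (6) also holds for a steady state reached from any other initialization.

**Table 1.** Ingredients of the two proofs.

| | Proof in [1] | Present proof |
|---|---|---|
| Assumptions | (i)–(vi) | (i)–(v) |
| Starting point | matrix recursion and Gaussian moment factoring | one scalar conditional variance |
| Attraction | bias and two moments in each of three classes | one variance, (12) |
| Existence of the limit | presupposed | triangle inequality, (14) |
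| Closed form | MSD quadratic in a root; reduction omitted | MSD affine in that root; one substitution |

*Remark 2*: Condition (5) is necessary as a guarantee for all systems, not for each system separately. For example, take $\mathbf s=\mathbf 0$, $\mu=\mu_{\max}$ and $\rho=2\alpha\kappa>0$. In the notation of Appendix A, recursion (13) reduces to

$$
(\sigma^+)^2=\sigma^2-2c\Delta_0\rho\sigma+\rho^2+a\mu P_v ,
$$

which still has a finite positive fixed point.

### 4.2 Accuracy of the model

A contraction is stable under perturbation, so the proof also gives information about the unmodified recursion (1). For $n\ge1$, measure the failure of (v) or (iv) at tap $k$ by

$$
\gamma_{k}=\begin{cases}
\sqrt{\Pr(\operatorname{sgn}w_{k}\ne\operatorname{sgn}s_k)},&s_k\ne0,\\[4pt]
|\mathrm E\operatorname{sgn}h_{k}|+\Pr(h_{k}=0)+\left|\dfrac{\operatorname{Cov}(h_{k},\operatorname{sgn}h_{k})}{\sigma_{k}}-\sqrt{\dfrac2\pi}\right|,&s_k=0.
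\end{cases}
$$

The first expression vanishes under (v), and the second vanishes for a centred Gaussian tap. Put $\gamma=\limsup_{n}\big(\sum_k\gamma_{k,n}^2\big)^{1/2}$.

**Corollary 1.** *Assume only (i) and (ii), and let $4\alpha^2\kappa<\mu P_x\Delta_L$. Then the MSD $D_n$ of the unmodified algorithm (1) and the number $D_\infty$ given by (6) satisfy*

$$
\limsup_{n\to\infty}\left|\sqrt{D_n}-\sqrt{D_\infty}\right|
\le\frac{4\alpha^2\kappa\sqrt{D_\infty}+16\alpha\kappa\gamma}{\mu P_x\Delta_L-4\alpha^2\kappa}.
\tag{7}
$$

This is proved in Appendix C and is not used for Theorem 1. The first term of the numerator accounts for (iii), and the second for (iv) and (v). We do not estimate $\gamma$, and we do not claim that the bound is tight.

## 5 Numerical example

Simulations supporting (6) can be found in [1]. The following small case is an arithmetic check. Take $L=2$, $\mathbf s=[1/2,\,0]^{\rm T}$, $P_x=1$, $P_v=0.01$, $\mu=1/4$, $\alpha=1$ and $\kappa=0.005$. Then $\beta_1\approx82.197$, $\beta_2\approx55.760$ and $\beta_3\approx7.3713\times10^{-5}$, so (6) gives

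$$
D_\infty\approx(5+2.055-2.770)\times10^{-3}=4.285\times10^{-3}.
$$

To the digits shown, recursion (13) fixes the means $(-0.02,\,0)$ and the standard deviations $(0.049472,\,0.037914)$. The squares of these four numbers also sum to $4.285\times10^{-3}$.

## 6 Conclusion

Written in terms of means and standard deviations, the moment model of $l_0$-LMS is a contraction whenever the step size satisfies the LMS condition. The steady-state formula of Su, Jin, Gu and Wang is the squared length of its fixed point. This gives a short proof of their theorem that includes convergence and dispenses with the assumption on the attraction range.

## Appendix A Expressions of constants

Write $a=\mu P_x$, $c=\sqrt{2/\pi}$ and $G=\sum_kg^2(s_k)$. Only coefficients with $0<|s_k|<1/\alpha$ contribute to $G$, so it is the attracting strength $G(\mathbf s)$ of [1]. The other constants of [1] are

$$
\Delta_L=2-(L+2)a,\qquad\Delta_Q=2-(Q+2)a,\qquad\Delta_0=1-a,\qquad\Delta_0'=2-a,
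\tag{8}
$$

$$
\begin{aligned}
\beta_0&=a\Delta_0'\Delta_LG+4\alpha^2\Delta_Q\Big(a\Delta_L+\frac{\Delta_0\Delta_Q}{\pi}\Big),\\
\beta_1&=\frac{1}{a^2\Delta_L}\Big[\Delta_0'G+4(L-Q)\alpha^2\Big(a+\frac{2\Delta_0\Delta_Q}{\pi\Delta_L}\Big)\Big],\\
\beta_2&=\frac{4\alpha(L-Q)}{a^2\Delta_L^2}\sqrt{\frac{\Delta_0\beta_0}{\pi}},\qquad
\beta_3=\frac{2a^2\mu P_v\Delta_0\Delta_L}{\beta_0}.
\end{aligned}
\tag{9}
$$

From (8),

$$
\Delta_L+La=2\Delta_0,\qquad\Delta_L+(L-Q)a=\Delta_Q,\qquad
\lambda:=\Delta_0^2+(L+1)a^2=1-a\Delta_L .
\tag{10}
$$

Condition (5) is equivalent to $\lambda<1$. It makes $\beta_0$ and all four constants in (8) positive.

## Appendix B Proof of Theorem 1

A superscript $+$ marks the next instant, and $m_k=b_k^2+\sigma_k^2$.

**Step 1: one iteration.** The input samples are independent and symmetric, with fourth moment $3P_x^2$. Since $e_n=v_n-\mathbf x_n^{\rm T}\mathbf h$,

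$$
\mathrm E[e_nx_{n-k}\mid\mathbf h]=-P_xh_k,\qquad
\mathrm E[e_n^2x_{n-k}^2\mid\mathbf h]=P_xP_v+P_x^2\left(\|\mathbf h\|^2+2h_k^2\right).
$$

Thus $h_k^+$ has conditional mean $u_k=\Delta_0h_k+f_k$, and the law of total variance gives

$$
b_k^+=\mathrm Eu_k,\qquad(\sigma_k^+)^2=\operatorname{Var}u_k+a^2(m_k+D)+a\mu P_v .
\tag{11}
$$

In particular, $\sigma_k>0$ for $n\ge1$ and in any steady state.

For a zero tap, $b_k^+=\Delta_0b_k-\rho_k\mathrm E\operatorname{sgn}h_k$, and by (iv) the last expectation has the sign of $b_k$. Hence $b_k$, which starts at zero, stays zero. It is also zero in any steady state, where $ab_k=-\rho_k\mathrm E\operatorname{sgn}h_k$. A centred Gaussian has $\mathrm E|h_k|=c\sigma_k$, and $\rho_k=0$ on the other taps. So for every $k$,

$$
\operatorname{Var}u_k=\Delta_0^2\sigma_k^2-2c\Delta_0\rho_k\sigma_k+\rho_k^2
=(\Delta_0\sigma_k-c\rho_k)^2+(1-c^2)\rho_k^2 .
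\tag{12}
$$

For $n\ge1$ and in any steady state, (11) therefore reads $\mathbf z^+=T(\mathbf z)$, where $T:\mathbb R^{2L}\to\mathbb R^{2L}$ is given by

$$
b_k^+=\Delta_0b_k+\kappa g(s_k),\qquad
\sigma_k^+=\big\|\left(\Delta_0\sigma_k-c\rho_k,\ ab_k,\ a\sigma_k,\ a\mathbf z,\ \nu_k\right)\big\|,
\tag{13}
$$

with the constants $\nu_k=\sqrt{(1-c^2)\rho_k^2+a\mu P_v}$.

**Step 2: convergence.** The lengths of two vectors differ by at most the length of their difference. Applying this to (13) gives

$$
\begin{aligned}
\|T(\mathbf z)-T(\mathbf z')\|^2
&\le\sum_k\Big\{(\Delta_0^2+a^2)\big[(b_k-b_k')^2+(\sigma_k-\sigma_k')^2\big]+a^2\|\mathbf z-\mathbf z'\|^2\Big\}\\
&=\lambda\|\mathbf z-\mathbf z'\|^2 .
\end{aligned}
\tag{14}
$$

Under (5), $T$ is a contraction. It has a unique fixed point $\mathbf z_\infty$, and $\mathbf z_n\to\mathbf z_\infty$.

If (5) fails, take a system with all $|s_k|\ge1/\alpha$. Then every $f_k$ vanishes, and (11) gives $D_{n+1}=\lambda D_n+La\mu P_v$. This diverges because $\lambda\ge1$.

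**Step 3: the fixed point.** At $\mathbf z_\infty$ we have $b_k=\kappa g(s_k)/a$. Insert (12) in (11), add $a\Delta_0'b_k^2$ to both sides, and use $1-\Delta_0^2=a\Delta_0'=2a\Delta_0+a^2$. This gives

$$
2a\Delta_0m_k=a^2D_\infty+a\mu P_v+\frac{\kappa^2\Delta_0'}{a}g^2(s_k)+\rho_k(\rho_k-2c\Delta_0\sigma_k).
\tag{15}
$$

The map $T$ commutes with permutations of the zero taps, so by uniqueness they share one standard deviation $\omega$. For each of them the last term of (15) equals $r=4\alpha\kappa(\alpha\kappa-c\Delta_0\omega)$. Summing (15) over all taps and using (10),

$$
D_\infty=\frac{\mu P_vL}{\Delta_L}+\frac{\kappa^2\Delta_0'G+(L-Q)\,ar}{a^2\Delta_L}.
\tag{16}
$$

If $Q=L$, this is already (6). Otherwise, substitute (16) into (15) for a zero tap. By (10),

$$
2a\Delta_0\Delta_L\omega^2=2a\mu P_v\Delta_0+\kappa^2\Delta_0'G+\Delta_Qr .
\tag{17}
$$

Multiply by $a\Delta_L$ and complete the square in $\omega$:

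$$
\begin{aligned}
2\Delta_0\left(a\Delta_L\omega+c\alpha\kappa\Delta_Q\right)^2
&=a\Delta_L\left(2a\mu P_v\Delta_0+\kappa^2\Delta_0'G+4\alpha^2\kappa^2\Delta_Q\right)+\frac{4\alpha^2\kappa^2\Delta_0\Delta_Q^2}{\pi}\\
&=\beta_0(\kappa^2+\beta_3).
\end{aligned}
$$

The quantity squared on the left is non-negative. Taking the square root and substituting for $a\omega$ in $ar$ gives

$$
ar=4\alpha^2\kappa^2\Big(a+\frac{2\Delta_0\Delta_Q}{\pi\Delta_L}\Big)
-\frac{4\alpha\kappa}{\Delta_L}\sqrt{\frac{\Delta_0\beta_0}{\pi}}\sqrt{\kappa^2+\beta_3}.
$$

In (16), the first term combines with $\kappa^2\Delta_0'G$ to give $\beta_1\kappa^2$, and the second gives $-\beta_2\kappa\sqrt{\kappa^2+\beta_3}$. This is (6). ∎

## Appendix C Proof of Corollary 1

Here $\mathbf z_n$ refers to the unmodified algorithm, $n\ge1$, and $\rho=2\alpha\kappa$. The hypothesis implies (5). The derivation of (11) used only (i) and (ii), so (11) holds with $u_k=\Delta_0h_k+\kappa g(w_k)$.

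For a random variable $u$, put $M(u)=(\mathrm Eu,\sqrt{\operatorname{Var}u})$. The triangle inequality for standard deviations gives

$$
\|M(u)-M(u')\|^2\le\mathrm E(u-u')^2.
\tag{18}
$$

Let $V_k$ denote the right side of (12), and set $p_k=(\Delta_0b_k+\kappa g(s_k),\sqrt{V_k})$. The function $t\mapsto\sqrt{t^2+q}$ is 1-Lipschitz for $q\ge0$. Hence the $k$th pairs of $\mathbf z_{n+1}$ and $T(\mathbf z_n)$ are at distance at most $\|M(u_k)-p_k\|$. We estimate this distance through $\hat u_k=\Delta_0h_k+f_k$.

If $s_k\ne0$, then $M(\hat u_k)=p_k$. By (3), the root mean square of $u_k-\hat u_k$ is at most $2\alpha^2\kappa\sqrt{m_k}+2\rho\gamma_k$.

If $s_k=0$, that root mean square is at most $2\alpha^2\kappa\sqrt{m_k}$. Put $\tau=\mathrm E\operatorname{sgn}h_k$ and $c_k=\operatorname{Cov}(h_k,\operatorname{sgn}h_k)/\sigma_k$. The first coordinates of $M(\hat u_k)$ and $p_k$ differ by $\rho|\tau|$, and

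$$
|\operatorname{Var}\hat u_k-V_k|\le2\rho\Delta_0\sigma_k|c_k-c|+\rho^2\left(\tau^2+\Pr(h_k=0)\right).
$$

Expression (12) is symmetric in $\Delta_0\sigma_k$ and $\rho$, and $\sqrt{1-c^2}>3/5$. Therefore $\sqrt{V_k}\ge\frac35\max(\Delta_0\sigma_k,\rho)$. Using $|\sqrt A-\sqrt V|\le|A-V|/\sqrt V$, we obtain

$$
\|M(\hat u_k)-p_k\|\le\rho|\tau|+\tfrac53\rho\left(2|c_k-c|+\tau^2+\Pr(h_k=0)\right)\le4\rho\gamma_k .
$$

In both cases (18) yields $\|M(u_k)-p_k\|\le2\alpha^2\kappa\sqrt{m_k}+8\alpha\kappa\gamma_k$. With $\Gamma_n=(\sum_k\gamma_{k,n}^2)^{1/2}$, it follows that

$$
\|\mathbf z_{n+1}-T(\mathbf z_n)\|\le2\alpha^2\kappa\|\mathbf z_n\|+8\alpha\kappa\Gamma_n .
$$

Let $\delta_n=\|\mathbf z_n-\mathbf z_\infty\|$. By (14) and $\sqrt\lambda\le1-a\Delta_L/2$,

$$
\delta_{n+1}\le\left(1-\tfrac12a\Delta_L+2\alpha^2\kappa\right)\delta_n+2\alpha^2\kappa\sqrt{D_\infty}+8\alpha\kappa\Gamma_n .
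$$

The coefficient of $\delta_n$ lies in $(0,1)$ by hypothesis, so $\limsup_n\delta_n$ is at most the right side of (7). Since $|\sqrt{D_n}-\sqrt{D_\infty}|\le\delta_n$, the corollary follows. ∎
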